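\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How Many Selfish Stations Can an 802.11 WLAN Thwart by Adapting Contention Windows?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GAS algorithm of Banchs et al.\ deters one selfish 802.11 station by having the other stations shrink their contention windows. We determine how many independent selfish stations can be deterred in this way. We work in the same saturated throughput model, with $n\ge3$ stations whose windows are all at least $W\ge2$. Each selfish station chooses a fixed window, and we require every pure equilibrium among them to be the optimal operating point. GAS already fails with two such stations, which have an equilibrium that leaves only an $O(\log n/n)$ fraction of the optimal throughput. For arbitrary algorithms we find the exact maximum number of selfish stations, which is asymptotically $n/\log_3 n$ for $W=2$. If this number is exceeded by a constant factor, every algorithm has an equilibrium whose throughput vanishes faster than any power of $n$. The maximum is attained by a distributed algorithm that uses exact throughput measurements. We also show that, for fixed $k$, any algorithm that remains a best response alongside up to $k-1$ misconfigured stations lets some $k$ such stations reduce throughput to a fraction $n^{-k}$, up to logarithmic factors, and that this exponent is tight.
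\end{abstract}

\section{Introduction}\label{sec-intro}

A user of an 802.11 WLAN can obtain more throughput by configuring a smaller contention window. The other stations can discourage this by jamming the offender's frames \cite{cagalj}, but standard devices offer no such function. Banchs, Ortin, Garcia-Saavedra, Leith and Serrano \cite{gas} showed that selective jamming is unnecessary. In their GAS algorithm, honest stations punish only by reducing their own windows. The WLAN converges to the optimal window $CW_{opt}$ when every station runs GAS, and a station gains nothing by deviating when \emph{all the others} run it.

In a real WLAN several users may do without the algorithm, each choosing the window that serves it best. This exposes a difference between the two kinds of punishment. Jamming can be aimed at one station. A smaller honest window multiplies the throughputs of all selfish stations by the same factor, so it cannot change how they divide whatever is left to them. They may therefore compete with each other and draw ever heavier punishment on the whole WLAN.

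This paper determines how far window-based punishment can be taken in this situation. We assume that all $n$ stations are saturated and use windows of at least $W\ge2$. We say that an algorithm \emph{thwarts} $k$ selfish stations, each choosing a fixed window, if in every pure equilibrium among them they choose $CW_{opt}$ and receive no more than their optimal share. Our contributions are the following:
\begin{itemize}
\item We show that the Lyapunov inequality behind the stability of GAS prevents an algorithm from thwarting even two selfish stations, provided that a window of about half the optimal one is available to them. Under GAS itself, two selfish stations have an equilibrium with an $O(\log n/n)$ fraction of the optimal throughput.
\item We prove that no algorithm thwarts more than an explicit number $k^*\sim n/\log_b n$ of selfish stations, where $b=(W+1)/(W-1)$. With $(1+\epsilon)k^*$ or more, every algorithm has an equilibrium with throughput $\exp(-n^{\Omega(1)})$. These bounds allow the honest stations unlimited memory, randomness and coordination.
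\item We construct a distributed algorithm that, given exact throughput measurements, thwarts any number of selfish stations up to $k^*$. The threshold is thus exact for every $n\ge3$.
\item We treat stations with richer strategies. In particular, suppose that running the algorithm must remain a best response when up to $k-1$ stations are misconfigured. For fixed $k$, some $k$ misconfigured stations then reduce throughput to an $O(n^{-k}\log^{k+1}n)$ fraction of the optimum. Our algorithm matches the exponent.
\end{itemize}

Section~\ref{sec-model} gives the model and reviews earlier work. Section~\ref{sec-limits} presents the impossibility results, and Section~\ref{sec-algorithm} the algorithm that matches them. Section~\ref{sec-conclusions} concludes. The longer proofs are in the Appendix.

\section{Several Selfish Stations in 802.11}\label{sec-model}

We first recall the throughput model of \cite{gas}, and then define the game played by the selfish stations.

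\subsection{Throughput model}

There are $n\ge3$ saturated stations, all within range of each other. Every parameter other than the window has the target value of \cite{gas}: minimum $AIFS$, one packet per access, and no window doubling. Station $i$ uses a finite, real-valued window $CW_i\ge W$ and transmits in a slot with probability $\tau_i=2/(CW_i+1)$. We describe its configuration by its \emph{level}
\[
x_i=\frac{\tau_i}{1-\tau_i}=\frac{2}{CW_i-1}\in(0,\bar x],\qquad \bar x=\frac{2}{W-1}.
\]
We assume $W\ge2$ and write $b=1+\bar x\le3$.\footnote{If $CW=1$ is allowed, the question is degenerate: two selfish stations that transmit in every slot form a zero-throughput equilibrium under any algorithm.}

Let $l$ be the packet length, and let $T_t$ and $T_e\le T_t$ be the durations of a busy and an empty slot. With $C=l/T_t$ and $a=T_e/T_t\in(0,1]$, the throughput formula of \cite{gas} reads
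\begin{equation}\label{eq-r}
r_i(x)=\frac{Cx_i}{Q(x)},\qquad Q(x)=\prod_{j=1}^n(1+x_j)-1+a.
\end{equation}
The total throughput is at most $C$, and
\begin{equation}\label{eq-Qbounds}
a\prod_j(1+x_j)\le Q(x)\le\prod_j(1+x_j).
\end{equation}
Since $Q$ is affine in $x_i$ with a positive constant term,
\begin{equation}\label{eq-sub}
Q(\mu x_i,x_{-i})<\mu\,Q(x)\qquad\text{for }\mu>1.
\end{equation}
In other words, $r_i$ is strictly increasing in $x_i$.

Let $x^*$ be the unique common level that maximizes throughput, with corresponding values $\tau_{opt}$, $CW_{opt}$, $r_{opt}$ and $Q^*=Q(x^*\one)$. The optimality condition is
\begin{equation}\label{eq-opt}
Q^*=nx^*(1+x^*)^{n-1},
\end{equation}
or equivalently $1-n\tau_{opt}=(1-a)(1-\tau_{opt})^n$. It gives $a\le n\tau_{opt}\le1$, and hence
\begin{equation}\label{eq-sizes}
\frac an\le x^*\le\frac1{n-1},\quad a\le Q^*\le4,\quad \frac{C}{en}\le r_{opt}\le\frac Cn.
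\end{equation}

We assume $W<CW_{opt}$. Let $r_W<r_{opt}$ be the throughput of a station when all stations use $W$, and define
\begin{equation}\label{eq-kappa}
\lambda=\frac{\bar x}{x^*},\quad \kappa=1+\frac{\ln(r_{opt}/r_W)}{\ln\lambda},\quad k^*=\lceil\kappa\rceil-1.
\end{equation}
Thus $k^*\ge1$ is the largest integer smaller than $\kappa$, and
\begin{equation}\label{eq-Qbar}
Q(\bar x\one)=\lambda^\kappa Q^*.
\end{equation}
All asymptotic statements are for $n\to\infty$ with $W$ and $a$ fixed. By (\ref{eq-Qbounds}), (\ref{eq-sizes}) and (\ref{eq-Qbar}), $\kappa=(n\ln b+O(1))/(\ln n+O(1))$, so $k^*\sim n/\log_b n$. For $W=2$ and $a=0.03$, WLANs of $10$, $20$, $50$ and $100$ stations have $k^*=2$, $4$, $9$ and $16$.

\subsection{Game theoretic model}

Time is divided into stages $t=1,2,\ldots$, and throughputs in each stage are given by (\ref{eq-r}). The payoff of station $i$ is its long-run throughput
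\[
U_i=\mathbb E\Big[\liminf_{T\to\infty}\frac1T\sum_{t\le T}r_i(x(t))\Big].
\]
The total throughput of an outcome is $\sum_iU_i$.

An \emph{algorithm} is a rule by which the honest stations choose their windows. In the impossibility results, this rule may depend on all past windows, on shared random bits, and on which stations are selfish.

Let $S$ be a set of $k<n$ selfish stations. Each $s\in S$ chooses once and for all a level $y_s$ from a finite set $X\subset(0,\bar x]$ that contains $x^*$ and $\bar x$. The other stations run the algorithm. This defines a finite game with payoffs $U_s(y)$, which we call the \emph{configuration game}. The algorithm \emph{thwarts $k$ selfish stations} if, for every such $S$ and in every pure Nash equilibrium, each selfish station chooses $x^*$ and receives at most $r_{opt}$.

The configuration game models users who set a parameter but run no adaptive software. Section~\ref{sec-richer} considers users who can do more.

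\subsection{Related work}

\v{C}agalj et al.\ \cite{cagalj} punish by selective jamming, to which our bounds do not apply. Konorski \cite{konorski} and Banchs et al.\ \cite{gas} punish through backoff parameters. Theorem~3 of \cite{gas} shows that a single deviator receives at most $r_{opt}$ against GAS. For opportunistic scheduling, \cite{doc} also considers several selfish stations and bounds their \emph{aggregate} channel time. Aggregate guarantees do not exclude the equilibria studied here, in which the selfish stations lose throughput together with everyone else.

The closest work on this issue is by Park and van der Schaar \cite{park}. In their slotted random access game, users choose fixed transmission probabilities and a manager interferes with all of them equally. They make any interior target a Nash equilibrium, and observe that their rule also has zero-throughput equilibria. Under further conditions, they steer myopic users out of these by changing the rule over time. We ask whether \emph{any} rule can eliminate the bad equilibria of users who value long-run throughput, when the punishers are ordinary stations.

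We use several known ideas. The potential of Lemma~\ref{lem-potential} has the form given by Monderer and Shapley \cite{monderer} for Cournot oligopoly, and the selection of its maximizers by noisy best responses goes back to Blume \cite{blume}. Lu and Wright \cite{lu} showed, in a discounted pricing game, that punishments which only match a deviation have limited power. The robustness notion of Section~\ref{sec-richer} is a version of equilibrium with faulty players \cite{eliaz,abraham}. Our algorithm uses the exact values of actions to recognize deviators, an idea familiar from bounded-memory folk theorems \cite{barlo}. To our knowledge, neither the threshold $k^*$ nor the throughput bounds below have appeared before.

\section{Limits of Window-Based Punishment}\label{sec-limits}

We begin with a property shared by all algorithms. We apply it first to GAS and then in general.

\subsection{A potential for every algorithm}

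Given an algorithm and a set $S$ of $k$ stations, define
\[
\Phi(y)=\mathbb E\Big[\liminf_{T\to\infty}\frac1T\sum_{t\le T}\frac{C}{Q(x(t))}\Big]
\]
and $P(y)=\Phi(y)\prod_{s\in S}y_s$.

\begin{lemma}\label{lem-potential}
Every maximizer of $P$ over $X^S$ is a Nash equilibrium of the configuration game. If the algorithm thwarts $k$ selfish stations, then for every $\mu>1$ with $\mu x^*\in X$,
\begin{equation}\label{eq-key}
U_s(\mu x^*\one)<\mu^{1-k}\,r_{opt}.
\end{equation}
\end{lemma}
\begin{proof}
Since $y_s$ is constant over time, (\ref{eq-r}) gives $U_s(y)=y_s\Phi(y)$. Hence $P(y)=U_s(y)\prod_{j\in S\setminus\{s\}}y_j$, and any profitable deviation increases $P$. This proves the first claim. If the algorithm thwarts $k$ stations, then $x^*\one$ is the only maximizer of $P$. Therefore
\[
(\mu x^*)^{k-1}U_s(\mu x^*\one)<P(x^*\one)\le(x^*)^{k-1}r_{opt}.\qedhere
\]
\end{proof}

Holding the selfish stations to their fair share is thus not enough. If $k$ stations are each too aggressive by a factor $\mu$, each must be pushed below its fair share by a factor $\mu^{k-1}$. This conclusion does not use the lower limit on honest windows.

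\subsection{Limits of GAS}

A GAS station keeps a state $\tau_i$ and transmits with probability $\min(1,\max(\tau_i,\tau_{opt}/2))$. After each stage it adds $\gamma g_i$ to its state, where
\begin{equation}\label{eq-gas}
g_i=\sum_{j\ne i}(r_j-r_i)-F_i.
\end{equation}
Let $D=nr_{opt}-\sum_jr_j$. We need only two properties of $F_i$, which is the same function of $(\tau_i,D)$ at every station. It satisfies $|F_i|\le|D|/(n-1)$, and it equals $D/n$ when $\tau_i>\tau_{opt}$ and $D\ge0$.

The proof of \cite[Theorem~2]{gas} shows that, for small enough $\gamma>0$, the map $f$ that updates the vector of all states satisfies
\begin{equation}\label{eq-lyap}
\|f(\boldsymbol\tau)-\tau_{opt}\one\|_\infty\le\|\boldsymbol\tau-\tau_{opt}\one\|_\infty.
\end{equation}
By GAS we mean GAS with such a step size, started at $\tau_{opt}$.

Call an algorithm \emph{restrained} if, whenever the selfish stations hold fixed levels of at least $x^*$, no honest level ever exceeds the highest of them. Any update that satisfies (\ref{eq-lyap}) and starts at $\tau_{opt}$ is restrained. Indeed, each honest state is updated by its own component of $f$. By induction, all states stay in the ball around $\tau_{opt}\one$ whose radius is set by the most aggressive selfish station.

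\begin{theorem}\label{th-restrained}
Suppose that $X$ contains a level in $(x^*,3x^*]$. Then no restrained algorithm thwarts $k\ge2$ selfish stations.
\end{theorem}
\emph{Proof:} See Appendix.

The hypothesis holds, for instance, if users can halve the optimal window. No redesign of $g_i$ that preserves (\ref{eq-lyap}) can then handle a second selfish station. For GAS itself the loss is large.

\begin{theorem}\label{th-gas}
If $n-2$ stations run GAS, the configuration game of the other two has a pure Nash equilibrium with total throughput $O(C\log n/n)$.
\end{theorem}
\emph{Proof:} See Appendix.

For comparison, $nr_{opt}\ge C/e$. Theorem~\ref{th-gas} is consistent with \cite[Theorem~3]{gas}, which assumes that $n-1$ stations run GAS.

\subsection{Limits of arbitrary algorithms}

An algorithm that is not restrained can punish harder, but never harder than by setting every honest window to $W$.

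\begin{theorem}[Threshold and collapse]\label{th-main}
The following hold for every algorithm.
\begin{itemize}
\item[(i)] It does not thwart $k$ selfish stations if $k>k^*$.
\item[(ii)] With $k$ selfish stations, the configuration game has a pure Nash equilibrium with total throughput at most
\begin{equation}\label{eq-collapse}
C\,\frac{1+e\Lambda}{e^\Lambda-1},\qquad\text{where }\Lambda=k\bar x\,a^{1/k}b^{-n/k}.
\end{equation}
For fixed $\epsilon>0$ and $k\ge(1+\epsilon)n/\log_bn$, this is at most $C\exp(-n^{\epsilon/(1+\epsilon)-o(1)})$.
\end{itemize}
\end{theorem}
\emph{Proof:} See Appendix.

About $\log_bn$ honest stations are therefore needed for each selfish one, and no fixed fraction of selfish stations can be tolerated as the WLAN grows. Part (ii) shows that settling for approximately optimal throughput does not move the asymptotic threshold.

The bound (\ref{eq-collapse}) is proved for every maximizer of $P$, and these equilibria are the ones favored by noisy learning. Suppose that a uniformly random selfish station repeatedly revises its level, choosing $y_s$ with probability proportional to $U_s(y)^\beta$. This chain is the Gibbs sampler for the distribution proportional to $P^\beta$, which concentrates on the maximizers as $\beta\to\infty$ \cite{blume}.

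\subsection{Richer strategies}\label{sec-richer}

Suppose now that a selfish station may choose its window as any function of past windows. Then bad approximate equilibria exist as soon as there are two selfish stations.

\begin{theorem}\label{th-reactive}
For every algorithm, every $k\ge2$ and every $\epsilon>0$, the $k$ selfish stations have history-dependent strategies with two properties. No unilateral deviation gains more than $\epsilon$, and almost surely at least $k-1$ of the stations use $W$ from some stage on.
\end{theorem}
\emph{Proof:} See Appendix.

For such stations a different goal is natural: each should be content to run the algorithm, even when some others do not. Call an algorithm \emph{$k$-robust} if, whenever fewer than $k$ stations hold fixed windows and the rest run the algorithm, none of the rest can increase its payoff by choosing its windows in another way. The Nash property of GAS is the case $k=1$. Lemma~\ref{lem-potential} does not apply here, because running the algorithm is not a fixed configuration. Nevertheless, each additional misconfigured station costs a factor of nearly $n$.

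\begin{theorem}[Cost of robustness]\label{th-cost}
Let $1\le k\le n/2$ and $B=\log_b(1+n^k)$. For every $k$-robust algorithm there are $k$ stations such that, if they use $W$ and the others run the algorithm, the total throughput is at most
\[
C\bar xB\,(2B/n)^k.
\]
\end{theorem}
\emph{Proof:} See Appendix.

For fixed $k$ this is $O(Cn^{-k}\log^{k+1}n)$. Almost all of this loss is caused by the punishment. If the honest stations simply kept $CW_{opt}$, the total throughput would be at least $Ck\bar x/(4b^k)$, independently of $n$.

\section{PP Algorithm}\label{sec-algorithm}

We now construct the \emph{Product Punishment} (PP) algorithm, which matches Theorem~\ref{th-main}(i) and the exponent in Theorem~\ref{th-cost}.

\subsection{Algorithm objectives and scope}

All honest stations run the same deterministic rule. They know neither which stations are selfish nor how many there are. They use the same measurements as GAS: from the throughputs in a stage and its own level, station $i$ recovers every level as $x_j=x_ir_j/r_i$.

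The purpose of PP is to establish tightness, and it is not intended for deployment. It needs exact measurements and real-valued windows. It converges from every initial state, but it is discontinuous and we make no claim of Lyapunov stability. Its guarantees concern deviations in the window only.

\subsection{Computation of the punishment levels}

Let $y=(y_s)_{s\in S}$ be the levels of at most $k^*$ stations. Call a station \emph{aggressive} if its level exceeds $x^*$, and put
\[
y_s^+=\max(y_s,x^*),\qquad M(y)=\prod_{s\in S}\frac{y_s^+}{x^*}.
\]
Write $Q(y;h)$ for the value of $Q$ when all other stations use level $h$. Let $\theta=\kappa/k^*>1$. For $\alpha\in\{1,\theta\}$, define $h_\alpha(y)$ by
\begin{equation}\label{eq-h}
Q(y^+;h_\alpha(y))=Q^*M(y)^\alpha.
\end{equation}
Each aggressive station thus contributes its own factor to the common punishment. For $\alpha=1$ this factor offsets the station's gain, and for $\alpha=\theta$ it outweighs the gain.

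\begin{lemma}\label{lem-levels}
(i) Equation (\ref{eq-h}) has a unique solution in $[x^*,\bar x]$. If $M(y)=1$ then $h_1(y)=h_\theta(y)=x^*$, and otherwise $h_1(y)<h_\theta(y)$. (ii) $k^*<n/2$.
\end{lemma}
\emph{Proof:} See Appendix.

\subsection{Algorithm description}

The honest stations alternate between $h_1$ and $h_\theta$, so that a station with a fixed window cannot hide among them. By Lemma~\ref{lem-levels}(ii) they form a majority, so their common level is the median.

Let $m(t)$ be the $\lceil n/2\rceil$-th smallest level in stage $t$. Station $j$ \emph{follows} on an interval of stages if $x_j=m$ throughout it, and \emph{holds} on the interval if $x_j$ is constant throughout it. Stage $t$ is \emph{regular} if every station follows or holds on $[t-2,t]$. Let $S_t$ be the set of stations that do not follow on $[t-1,t]$.

PP has an integer parameter $L\ge1$. Each station stores the last $L+2$ level vectors. After stage $t$ it acts as follows.
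\begin{enumerate}
\item If one of the stages $t-L+1,\ldots,t$ is not regular, or if $|S_t|>k^*$, it uses $\bar x$ in stage $t+1$. We call $t+1$ an \emph{alarm} stage.
\item Otherwise it sets $y=(x_s(t))_{s\in S_t}$. In stage $t+1$ it uses $h_\theta(y)$ if $m(t)=h_1(y)$, and $h_1(y)$ if not. We call $t+1$ a \emph{normal} stage.
\end{enumerate}

\subsection{Algorithm analysis}

\begin{theorem}\label{th-pp}
For every $L\ge1$ and any initial memory contents, which may differ between stations, PP has the following properties.
\begin{itemize}
\item[(i)] If all stations run PP, they all use $CW_{opt}$ from stage $2L+5$ on.
\item[(ii)] In the configuration game of any $k\le k^*$ stations, $CW_{opt}$ is strictly dominant. When all $k$ choose it, every station has payoff $r_{opt}$.
\item[(iii)] If $k\le k^*$ stations use $W$ and the others run PP, the total throughput is at least $\frac k2\lambda^{1-k}r_{opt}$.
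\item[(iv)] If $L\ge4C/((\lambda^{\theta-1}-1)r_W)$, then PP is $k^*$-robust.
\end{itemize}
\end{theorem}
\emph{Proof:} See Appendix.

The value of $L$ in (iv) is at least exponential in $n$, and we have not tried to reduce it. The other parts hold with $L=1$.

\begin{corollary}
The largest number of selfish stations that an algorithm can thwart is exactly
\[
k^*=\left\lceil\frac{\ln(r_{opt}/r_W)}{\ln\big((CW_{opt}-1)/(W-1)\big)}\right\rceil\sim\frac{n}{\log_bn}.
\]
For fixed $k$, Theorem~\ref{th-cost} is tight up to a factor $O(\log^{k+1}n)$.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{th-main}(i) and~\ref{th-pp}(ii). For the second, $k\le k^*$ when $n$ is large, so PP is $k$-robust by Theorem~\ref{th-pp}(iv). By (\ref{eq-sizes}), the bound in Theorem~\ref{th-pp}(iii) is $\Omega(Cn^{-k})$.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

Punishment through contention windows affects all selfish stations in the same proportion. As a result, stations that choose fixed windows play a potential game, whatever the honest stations do. In the saturated model with a common minimum window $W\ge2$, this gives an exact limit $k^*\sim n/\log_bn$ on the number of such stations that can be thwarted. GAS fails at two, and reaching the limit requires punishments that multiply across offenders.

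Theorem~\ref{th-main} can be escaped only by leaving the model. Selective jamming and a smaller minimum window for honest stations are two ways of doing so. It remains open how much can be gained when stations may also vary $AIFS$, $TXOP$ or window doubling, and how close to $k^*$ one can get with noisy measurements.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proofs of Theorems \ref{th-restrained} and \ref{th-gas}}

We first bound the total throughput in terms of $\Phi$. The same lemma is used for Theorem~\ref{th-cost}.

\begin{lemma}\label{lem-G}
The function $G(z)=z\log_b(1+1/z)$ is increasing and concave on $z>0$, and is bounded by $1/\ln b$. If all levels are at most $\bar x$, then
\[
\sum_ir_i\le C\bar x\,G(1/Q),\qquad \sum_iU_i\le C\bar x\,G(\Phi/C).
\]
\end{lemma}
\begin{proof}
The first two derivatives of $z\ln(1+1/z)$ are $\ln(1+1/z)-1/(1+z)>0$ and $-1/(z(1+z)^2)<0$. The function is at most $1$ because $\ln(1+1/z)\le1/z$.

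Concavity of the logarithm gives $x_i\le\bar x\log_b(1+x_i)$ on $[0,\bar x]$. Summing over $i$ yields $\sum_ix_i\le\bar x\log_b(1+Q)$, which is the first inequality. For the second, a sum of lower limits is at most the lower limit of the sum. We then apply Jensen's inequality to the time average, use that $G$ is continuous and increasing, and apply Jensen's inequality to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-restrained}]
The derivative
\[
\frac{d}{dx}\ln Q(x\one)=\frac{n}{(1+x)-(1-a)(1+x)^{1-n}}
\]
is decreasing in $x$, and equals $1/x^*$ at $x^*$ by (\ref{eq-opt}). Hence $Q(\mu x^*\one)\le e^{\mu-1}Q^*$ for $\mu\ge1$. On $[1,3]$ we have $\mu-1\le2\ln\mu$, since this holds at both ends and the right side is concave. Thus $Q(\mu x^*\one)\le\mu^2Q^*$ on this interval.

Let all selfish stations use $\mu x^*\in X$, with $1<\mu\le3$. Under a restrained algorithm no level exceeds $\mu x^*$, so
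\[
U_s\ge\frac{C\mu x^*}{\mu^2Q^*}=\frac{r_{opt}}{\mu}.
\]
For $k\ge2$ this violates (\ref{eq-key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-gas}]
Let stations $1$ and $2$ be selfish and let $n$ be large. Constants depend only on $W$ and $a$. By symmetry, the honest stations have a common state and a common throughput $r\le C/(n-2)$ in each stage. Since $|D|\le C$, (\ref{eq-gas}) becomes
\[
g=r_1+r_2-2r-F,\qquad |F|\le C/(n-1).
\]

\textbf{Step 1: an upper bound for every $y$.} When the honest state is at least $1$, all throughputs vanish and $g=-r_{opt}<0$. The increments are bounded, so the state is bounded above. The time average of $g$ therefore has upper limit at most $0$, which gives
\begin{equation}\label{eq-gasupper}
U_1(y)+U_2(y)\le 3C/(n-2).
\end{equation}

\textbf{Step 2: a lower bound at $y=(\bar x,\bar x)$.} By (\ref{eq-lyap}), honest levels are at most $\bar x$ and the honest state is bounded on both sides. Hence the time average of $g$ tends to $0$.

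Consider a stage with $r_1=r_2\le r_{opt}/8$. Then $Q\ge8\bar xn$ by (\ref{eq-sizes}). The honest state must exceed $\tau_{opt}$, since otherwise $Q\le4b^2$. By Lemma~\ref{lem-G}, the total throughput in this stage is $O(C\log n/n)$. Thus $F=D/n\ge r_{opt}/2$ and $g\le-r_{opt}/4$.

In any other stage, $g\le2r_1+C/(n-1)$ and $r_1>r_{opt}/8\ge C/(8en)$. So there is a constant $K$ such that $g\le Kr_1-r_{opt}/4$ in every stage. Averaging gives $U_1\ge r_{opt}/(4K)$, and therefore $P(\bar x,\bar x)=\bar xU_1=\Omega(C/n)$.

\textbf{Step 3: the equilibrium.} Let $y$ maximize $P$. It is an equilibrium by Lemma~\ref{lem-potential}, and
\[
y_2U_1(y)=y_1U_2(y)=P(y)=\Omega(C/n).
\]
By (\ref{eq-gasupper}), both $y_1$ and $y_2$ are bounded below by a positive constant. Hence $\Phi(y)=U_1(y)/y_1=O(C/n)$. Both selfish levels exceed $x^*$ and GAS is restrained, so all levels are at most $\bar x$. Lemma~\ref{lem-G} now gives total throughput $O(C\log n/n)$.
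\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

\begin{proof}
(i) If all selfish stations use $\bar x$, then $Q\le Q(\bar x\one)$ in every stage, so $U_s\ge r_W$. If the algorithm thwarts $k$ stations, (\ref{eq-key}) with $\mu=\lambda$ gives $r_W<\lambda^{1-k}r_{opt}$. This says $k<\kappa$, that is, $k\le k^*$.

(ii) Let $y$ maximize $P$, and put $\tau_s=y_s/(1+y_s)$. By (\ref{eq-Qbounds}), in every stage $a\prod_{s\in S}(1+x_s)\le Q\le b^n$. Therefore
\[
\frac Ca\prod_{s\in S}\tau_s\ge P(y)\ge P(\bar x\one)\ge C\bar x^kb^{-n}.
\]
The inequality of arithmetic and geometric means gives $\sigma:=\sum_{s\in S}\tau_s\ge\Lambda$.

A slot is successful only if at most one selfish station transmits. This has probability at most
\[
e^{-\sigma}+\sum_{s\in S}\tau_se^{-(\sigma-\tau_s)}\le e^{-\sigma}(1+e\sigma).
\]
The mean slot duration is at least $T_t(1-e^{-\sigma})$. So in every stage the total throughput is at most $C(1+e\sigma)/(e^\sigma-1)$. This expression decreases in $\sigma$, which proves (\ref{eq-collapse}).

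Finally, $k\ge(1+\epsilon)n/\log_bn$ implies $b^{-n/k}\ge n^{-1/(1+\epsilon)}$. Hence $\Lambda\ge a\bar x\,n^{\epsilon/(1+\epsilon)}/\log_bn$.
\end{proof}

\subsection{Proofs of Theorems \ref{th-reactive} and \ref{th-cost}}

\begin{proof}[Proof of Theorem \ref{th-reactive}]
Let $V_s$ be the lower limit of the average throughput of $s$ along a sample path, so that $U_s=\mathbb EV_s$. Let $\Sigma$ be the set of deterministic strategy profiles under which, almost surely, at least $k-1$ selfish stations eventually use $\bar x$ forever. This set is nonempty. Choose a profile in $\Sigma$ for which $\mathbb E\min_{j\in S}V_j$ is within $\epsilon$ of its supremum over $\Sigma$. Modify it so that, once any selfish station departs from it, all selfish stations use $\bar x$ forever. This does not change its outcome.

Let station $s$ switch to another deterministic strategy. Denote the new quantities by $V_j'$, using the same random bits for the algorithm. On paths where $s$ never departs from the profile, nothing changes. On the remaining paths, all other selfish stations eventually use $\bar x$, so $V_s'=\min_jV_j'$ by (\ref{eq-r}). Thus the new profile lies in $\Sigma$, and on every path
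\[
V_s'-V_s\le\min_{j\in S}V_j'-\min_{j\in S}V_j.
\]
The right side has expectation at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-cost}]
We build sets $A_0=\emptyset\subset A_1\subset\cdots\subset A_k$ with $|A_j|=j$. Let $Cz_j$ be the value of $\Phi$ when the stations of $A_j$ use $\bar x$ and the others run the algorithm.

For $j<k$, Lemma~\ref{lem-G} shows that some honest station $i$ has payoff at most $C\bar xG(z_j)/(n-j)$. Put $A_{j+1}=A_j\cup\{i\}$. By switching to the fixed level $\bar x$, station $i$ would obtain $C\bar xz_{j+1}$. Robustness and $k\le n/2$ therefore give
\[
z_{j+1}\le 2G(z_j)/n.
\]

Let $q=2B/n$. Since $1+n^k\ge4$ and $b\le3$, we have $B\ge\max(1,1/\ln b)$. In particular $G(z_0)\le B$, so $z_1\le q$. For $1\le j\le k$ we also have $q^j\ge n^{-k}$, and hence $G(q^j)\le Bq^j$. As $G$ is increasing, induction gives $z_j\le q^j$ for these $j$. By Lemma~\ref{lem-G}, the total throughput for $A_k$ is at most $C\bar xG(q^k)\le C\bar xBq^k$.
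\end{proof}

\subsection{Proofs of Lemma \ref{lem-levels} and Theorem \ref{th-pp}}

We first prove Lemma~\ref{lem-levels}. We then establish one lemma on payoffs and one on the dynamics of PP, and combine them.

\begin{proof}[Proof of Lemma \ref{lem-levels}]
(i) Let $j=|S|$ and $M=M(y)$. Applying (\ref{eq-sub}) one coordinate at a time gives $Q(y^+;x^*)\le Q^*M$. In the same way, using (\ref{eq-Qbar}),
\[
Q(y^+;\bar x)\ge Q(\bar x\one)\prod_{s\in S}\frac{y_s^+}{\bar x}=Q^*\lambda^{\kappa-j}M\ge Q^*M^\theta.
\]
The last step holds because $M\le\lambda^j$ and $j\theta\le\kappa$. Since $Q(y^+;h)$ is continuous and strictly increasing in $h$, all claims follow.

(ii) The polynomial $Q(x\one)$ has positive coefficients, so $\ln Q(x\one)$ is convex in $\ln x$. By (\ref{eq-Qbar}), $\kappa$ is the slope of its chord from $\ln x^*$ to $\ln\bar x$. It is therefore largest when $\bar x=2$.

Put $p=\max(2,n/2)$. It suffices to show $\kappa\le p$, since this gives $k^*=1$ for $n=3$ and $k^*<n/2$ for $n\ge4$. As $Q(2\cdot\one)\le3^n$, it is enough to prove
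\[
3^n\le Q^*(2/x^*)^p=n2^p(1+x^*)^{n-1}(x^*)^{1-p}.
\]
We have $x^*\le1/2$. On $(0,1/2]$ the right side is nonincreasing in $x^*$, because $(n-1)x^*/(1+x^*)\le(n-1)/3\le p-1$. Its value at $1/2$ is $n3^{n-1}2^{2p-n}\ge3^n$.
\end{proof}

Write $Q_\alpha(y)=Q(y;h_\alpha(y))$. Let $(y,v)$ denote $y$ extended by one more station with level $v$.

\begin{lemma}\label{lem-payoff}
Let $y$ have fewer than $k^*$ entries, let $\alpha\in\{1,\theta\}$, and let $0<\mu\le\lambda$. Then $Q_\alpha(y,x^*)=Q_\alpha(y)$, and
\begin{align*}
Q_\alpha(y,\mu x^*)&\ge\mu^\alpha Q_\alpha(y)&&\text{if }\mu>1,\\
Q_\alpha(y,\mu x^*)&>\mu\,Q_\alpha(y)&&\text{if }\mu<1.
\end{align*}
\end{lemma}
\begin{proof}
Let $c=\prod_s(1+y_s)/(1+y_s^+)\le1$. By (\ref{eq-r}) and (\ref{eq-h}),
\[
Q_\alpha(y)=c\,Q^*M(y)^\alpha-(1-c)(1-a).
\]
Adding a station at level $\mu x^*$ with $\mu\ge1$ leaves $c$ unchanged and multiplies $M$ by $\mu$. This proves the first two claims. For $\mu<1$ we have $h_\alpha(y,\mu x^*)=h_\alpha(y,x^*)$, so (\ref{eq-sub}) gives $Q_\alpha(y,\mu x^*)>\mu Q_\alpha(y,x^*)$.
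\end{proof}

From now on, at most $k^*$ stations fail to run PP. After stage $L+2$ all honest memories agree. From stage $L+3$ on, the honest stations therefore use a common level, which is $m(t)$ by Lemma~\ref{lem-levels}(ii). We consider only stages $t\ge L+5$. For these, $S_{t-1}$ contains no honest station, so every alarm is caused by a stage that is not regular.

Rule~2 and Lemma~\ref{lem-levels}(i) give two facts about a normal stage $t$.
\begin{itemize}
\item[(N1)] If some station of $S_{t-1}$ is aggressive in stage $t-1$, then $m(t)\ne m(t-1)$. Otherwise $m(t)=x^*$.
\item[(N2)] Every aggressive station that holds on $[t-1,t]$ belongs to $S_t$. Indeed, in neither case of (N1) can it match the median in both stages.
\end{itemize}

\begin{lemma}\label{lem-settle}
Suppose that stages $t_0,\ldots,t_1$ are normal. Suppose also that, on $[t_0-1,t_1]$, a set $A$ of at most $k^*$ stations hold levels $y$ and all other stations follow. Then on $[t_0+2,t_1]$ the median alternates between $h_1(y)$ and $h_\theta(y)$.
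\end{lemma}
\begin{proof}
We have $S_t\subseteq A$ for $t_0\le t\le t_1$. If $A$ has no aggressive station, (N1) gives $m(t)=x^*=h_1(y)=h_\theta(y)$ for $t>t_0$. Otherwise each of these sets $S_t$ contains an aggressive station, by (N2). By (N1), $m(t)\ne m(t-1)$ for $t>t_0$, and so $S_t=A$ for $t>t_0$. Rule~2 then gives the alternation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-pp}]
(i) After stage $2L+4$, every stored vector has equal entries. All stages examined by rule~1 are then regular and $S_t$ is empty, so every station uses $x^*$.

(ii) Let the selfish stations hold levels $y'$. Every stage from $L+5$ on is regular, so all stages are eventually normal. By Lemma~\ref{lem-settle},
\begin{equation}\label{eq-pppayoff}
U_s(y')=\frac{Cy'_s}{2}\left(\frac1{Q_1(y')}+\frac1{Q_\theta(y')}\right).
\end{equation}
Write $y'=(y,\mu x^*)$, where $\mu x^*$ is the level of $s$. By Lemma~\ref{lem-payoff}, $\mu/Q_1(y,\mu x^*)$ is maximized at $\mu=1$, and $\mu/Q_\theta(y,\mu x^*)$ is maximized only there. So $x^*$ is strictly dominant. When all selfish stations choose it, the honest level is eventually $x^*$ as well.

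(iii) For $y'=\bar x\one$ we have $Q_1(y')=\lambda^kQ^*$. By (\ref{eq-pppayoff}), each of the $k$ stations receives at least $\frac12\lambda^{1-k}r_{opt}$.

(iv) Let a set $S$ of fewer than $k^*$ stations hold levels $y$, and let $d\notin S$ be a further station. If $d$ runs PP, Lemma~\ref{lem-settle} shows that its payoff is
\[
u=\frac C2\sum_{\alpha\in\{1,\theta\}}\frac{h_\alpha(y)}{Q_\alpha(y)}
\ge\frac C2\sum_{\alpha\in\{1,\theta\}}\frac{x^*}{Q_\alpha(y)}\ge\frac{Cx^*}{Q_\theta(y)}.
\]
Now let $d$ use any sequence of levels. We show that its cumulative excess $\sum_{t\le T}(r_d(t)-u)$ is bounded above, which proves the claim.

\textbf{Step 1: alarm stages.} In an alarm stage, $d$ receives at most $p=C\bar x/Q(y;\bar x)$, and $p\ge r_W$. By Lemmas~\ref{lem-levels} and~\ref{lem-payoff},
\[
Q(y;\bar x)\ge Q_\theta(y,\bar x)\ge\lambda^\theta Q_\theta(y).
\]
Hence $u\ge\lambda^{\theta-1}p$, and $u-p\ge(\lambda^{\theta-1}-1)r_W\ge4C/L$. Every alarm stage thus lowers the excess by at least $4C/L$.

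\textbf{Step 2: behavior between alarms.} Let $t_0,\ldots,t_1$ be a maximal block of normal stages, where $t_1$ may be infinite. Every stage of the block before $t_1$ is regular, because its successor is normal. Assume $t_1\ge t_0+2$. Then $d$ follows or holds on $[t_0-1,t_0+1]$. We claim that it behaves in the same way on all of $[t_0-1,t_1-1]$.

Suppose that this is true up to a stage $t$ with $t_0+1\le t<t_1-1$. Stage $t+1$ is regular, so $d$ follows or holds on $[t-1,t+1]$. If the behavior is the same as before, the claim extends to $t+1$. If it is the other one, then $d$ both follows and holds on $[t-1,t]$, so $m(t-1)=m(t)$.

In that case (N1) shows that $m(t)=x^*$ and that $S_{t-1}$ has no aggressive station. By (N2), applied to the normal stage $t-1$, neither has $S$. Since $S_t\subseteq S$, (N1) gives $m(t+1)=x^*$. Under either behavior $x_d(t+1)=x^*$. So $d$ both follows and holds on $[t-1,t+1]$, and the claim again extends.

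\textbf{Step 3: accounting.} Apply Lemma~\ref{lem-settle} to stages $t_0,\ldots,t_1-1$, with $A=S$ if $d$ follows and $A=S\cup\{d\}$ otherwise. Any two consecutive stages of $[t_0+2,t_1-1]$ give $d$ a total of $2u$ in the first case. In the second case they give at most $C\sum_\alpha x^*/Q_\alpha(y)\le2u$, by Lemma~\ref{lem-payoff}.

After pairing these stages, at most four stages of the block remain: $t_0$, $t_0+1$, $t_1$ and one unpaired stage. Each gives $d$ at most $C$. So the block, and every initial segment of it, raises the excess by at most $4C$. The same is trivially true of shorter blocks.

A finite block ends with a stage that is not regular, and is therefore followed by at least $L$ alarm stages. By Step~1 these lower the excess by at least $4C$. The excess is thus bounded above on every sample path, and $U_d\le u$.
\end{proof}

\end{document}
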